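# A Counting Proof that Ancestral Maximum Likelihood is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Ancestral maximum likelihood (AML) asks for an evolutionary tree, together with sequences at its internal vertices, that maximizes the joint probability of the observed and the ancestral sequences. Addario-Berry, Chor, Hallett, Lagergren, Panconesi and Wareham (2003) proved that AML is NP-complete in the symmetric two-state model. Their proof uses a series of exchange arguments to bring an optimal tree into a canonical form.

We give a short, self-contained proof of the same theorem that needs no canonical form. We keep their reduction from Vertex Cover, with three copies of each vertex. The cost of an arbitrary tree is bounded by counting the distinct sequences with at most three 1's that occur in it. Choosing one copy of each vertex at random then turns this count into a vertex cover.

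## 1 Introduction

### 1.1 Background

Maximum parsimony (MP) and maximum likelihood (ML) are the two standard criteria for inferring a tree from aligned sequences. MP assigns sequences to the ancestors so as to minimize the number of changes. ML scores a tree by the probability of the data, summed over all such assignments. AML uses the probability model of ML but keeps only the best assignment.

Day, Johnson and Sankoff [6] gave a reduction from Vertex Cover to MP. Addario-Berry et al. [1] proved AML NP-complete by applying that reduction to a blown-up graph, in which every vertex is replaced by several copies. Their analysis has four stages. A case analysis on an extremal optimal tree eliminates sequences with more than two 1's. A second exchange argument eliminates internal sequences with two 1's. The minimal vertex covers of blown-up graphs are then characterized. A last exchange argument eliminates sequences with two 1's that hang directly from the root.

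Later work has turned to ML and to approximation. Chor and Tuller [5] and Roch [11] proved that ML is NP-hard. Roch's short proof pads the data with constant sites, and it takes the hardness of approximating MP as given. Alon et al. [2] approximate AML by treating it as a Steiner tree problem. Hauptmann and Lamp [9] showed that AML is hard to approximate within some constant factor. Foroughmand-Araabi and Goliaei [8] obtain such a bound for any fixed number of states from a gap version of Vertex Cover, and refer to [1] for exact hardness in the binary case.

In this paper we replace all four stages of [1] by a single count (Lemma 3). The count applies to every tree, optimal or not, and it never moves an edge. The only outside result used in the proof of the theorem is the NP-completeness of ordinary Vertex Cover [10].

The instances are not new: the encoding is from [6] and the blow-up is from [1]. Counting the additional vertices of a Steiner tree against a vertex cover is familiar from Bern and Plassmann [4]. Making a random choice and then repairing it is the standard alteration method [3]. Our contribution is the way these are combined in Lemma 3. We compare it in detail only with [1], not having examined the full inapproximability proofs in [8, 9].

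### 1.2 Definitions

Let $S$ be a set of binary strings of length $k$. A *reconstruction* for $S$ is a tree $T$ whose vertices are labelled by binary strings of length $k$, so that the leaves carry exactly the strings of $S$, once each. For an edge $e$ of $T$, let $d_e$ be the Hamming distance between the labels of its endpoints.

In the symmetric two-state model, each site changes state along $e$ independently with probability $p_e$. The root sequence is uniformly distributed. It contributes a constant factor $2^{-k}$ to the likelihood, which we omit. The resulting problem is the decision form of Version II in [1].

> **Ancestral Maximum Likelihood**
> **Input:** A set $S$ of binary strings of length $k$, and a rational number $L$.
> **Question:** Are there a reconstruction $T$ for $S$ and probabilities $p_e\in[0,1]$ such that $\prod_{e\in E(T)}p_e^{d_e}(1-p_e)^{k-d_e}\ge L$?

Here $0^0=1$. One often requires $p_e\le 1/2$ as well, and our proof covers both conventions.

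Let $H(p)=-p\log p-(1-p)\log(1-p)$ be the binary entropy function, with logarithms to base 2. The factor of an edge $e$ is largest at $p_e=d_e/k$, where it equals $2^{-kH(d_e/k)}$. Hence the best likelihood of a reconstruction $T$ is $2^{-k\,\mathrm{cost}(T)}$, where

$$\mathrm{cost}(T)=\sum_{e\in E(T)}H\!\left(\frac{d_e}{k}\right).$$

Maximizing the likelihood is therefore the same as minimizing the cost, which is Version III in [1].

A *vertex cover* of a graph $G$ is a set of vertices that meets every edge. We write $\tau$ for the minimum size of a vertex cover. The following problem is NP-complete [10].

> **Vertex Cover**
> **Input:** A simple graph $G$ with $n$ vertices, and an integer $t$ with $0\le t\le n$.
> **Question:** Is $\tau\le t$?

## 2 The Hardness of AML by Counting

We identify a binary string with the set of sites at which it equals 1. The parsimony reduction of [6] has one site for each vertex of the graph. Its input strings are $\emptyset$ and the pairs $\{u,v\}$ that form edges. A vertex cover gives a tree in which each pair hangs from a singleton, and each singleton hangs from $\emptyset$.

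The difficulty is that a tree need not reach a pair through a singleton. It can use a set of size three, or an edge with $d_e\ge2$. Measured in units of $H(1/k)$, however, either alternative costs at least an extra $1/3$ per pair. With three copies of each vertex, an edge of the graph becomes nine pairs, so leaving it uncovered costs at least 3 units. That is exactly the price of the three singletons that would cover it.

**Definition 1:** Let $G=(V,E)$ be a simple graph with $n\ge4$ vertices and $m\ge1$ edges. Take $k=3n$ sites, namely $v^1,v^2,v^3$ for each $v\in V$, and let

$$S_G=\{\emptyset\}\cup\bigl\{\{u^i,v^j\} : uv\in E,\ 1\le i,j\le3\bigr\}.$$

The $9m$ nonempty members of $S_G$ are the *input pairs*. We write $\eta=H(1/k)$.

We will show that the minimum cost for $S_G$ is exactly $(9m+3\tau)\eta$. We first need one estimate on the entropy function.

**Lemma 1:** With $k$ and $\eta$ as in Definition 1, $H(d/k)\ge\frac43\eta$ whenever $2\le d\le k-2$.

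**Proof:** Since $H$ is symmetric about $1/2$ and increasing on $[0,1/2]$, it is enough to treat $d=2$. As $H$ is concave and $H'(p)=\log\frac{1-p}{p}$,

$$k\bigl(H(2/k)-\eta\bigr)\ \ge\ H'(2/k)\ =\ \log(k/2-1)\ \ge\ \log n.$$

On the other hand,

$$k\eta\ =\ \log k+(k-1)\log\Bigl(1+\frac1{k-1}\Bigr)\ \le\ \log(3k)\ =\ \log(9n)\ \le\ 3\log n.$$

Thus $H(2/k)-\eta\ge\eta/3$. ■

**Lemma 2:** There is a reconstruction for $S_G$ of cost $(9m+3\tau)\eta$ in which every $d_e$ is 0 or 1.

**Proof:** Let $C$ be a minimum vertex cover. Start with a root labelled $\emptyset$. Give it a leaf child labelled $\emptyset$, and a child labelled $\{u^i\}$ for each $u\in C$ and $1\le i\le3$. For each edge $uv$ of $G$, choose an endpoint in $C$, say $u$, and attach each of the nine leaves $\{u^i,v^j\}$ to the corresponding $\{u^i\}$.

Since $C$ is minimum, each of its vertices is chosen at least once, so the leaves are exactly $S_G$. One edge has $d_e=0$, and the other $9m+3\tau$ edges have $d_e=1$. ■

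**Lemma 3:** Every reconstruction $T$ for $S_G$ has cost at least $(9m+3\tau)\eta$.

**Proof:** Complementing the label of an internal vertex replaces $d_e$ by $k-d_e$ on the incident edges, which does not change the cost. So we may assume that every label has size at most $k/2$. Call a set *present* if it labels some vertex of $T$. Let

- $a$ be the number of present sets of size 1,
- $b$ be the number of present sets of size 3, and
- $c$ be the number of input pairs that have no present set at Hamming distance 1.

We first bound the cost from below. Root $T$ at the leaf labelled $\emptyset$. For each present set $x$ with $1\le|x|\le3$, take a vertex labelled $x$ that is nearest to the root, and assign to $x$ the edge $e$ from that vertex to its parent. Different sets receive different edges, because the lower endpoints have different labels. The parent is not labelled $x$, and $k\ge12$, so

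$$1\le d_e\le 3+k/2\le k-2.$$

By Lemma 1, each assigned edge costs at least $\eta$. The edges assigned to the pairs counted by $c$ have $d_e\ge2$, so they cost at least $\frac43\eta$. Since all $9m$ input pairs are present,

$$\mathrm{cost}(T)\ \ge\ \Bigl(9m+a+b+\frac c3\Bigr)\eta. \tag{1}$$

We next bound $\tau$ from above. Call an input pair $\{u^i,v^j\}$ *uncovered* if neither $\{u^i\}$ nor $\{v^j\}$ is present. An uncovered pair is either counted by $c$ or contained in a present set of size 3. A set of size 3 contains only three pairs, so at most $3b+c$ input pairs are uncovered.

For each $v\in V$, choose a site $v^*\in\{v^1,v^2,v^3\}$ uniformly and independently. Take every vertex $v$ for which $\{v^*\}$ is present, and add one endpoint of every edge $uv$ for which $\{u^*,v^*\}$ is uncovered. The result is always a vertex cover of $G$. Each singleton is chosen with probability $1/3$, and each input pair with probability $1/9$. The expected size of the cover is at least $\tau$, so

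$$\tau\ \le\ \frac a3+\frac{3b+c}{9}\ =\ \frac13\Bigl(a+b+\frac c3\Bigr). \tag{2}$$

The lemma follows from (1) and (2). ■

**Theorem 1:** AML in the symmetric two-state model is NP-complete, whether the edge probabilities range over $[0,1]$ or over $[0,1/2]$.

**Proof:** Let $(G,t)$ be an instance of Vertex Cover. We may assume $n\ge4$ and $m\ge1$, since the other instances are trivial. In polynomial time, construct $S_G$ and the rational number

$$L=2^{-k(9m+3t)\eta}=\left(\frac{(k-1)^{k-1}}{k^k}\right)^{9m+3t}.$$

By Lemmas 2 and 3, the maximum likelihood for $S_G$ is $2^{-k(9m+3\tau)\eta}$. It is attained with every $p_e\in\{0,1/k\}$, so it is the same under both conventions. It is at least $L$ if and only if $\tau\le t$. This proves NP-hardness.

For membership in NP, observe that vertices of degree 2 are never needed. If the two edges at such a vertex have probabilities $p$ and $q$, replace them by one edge with probability $p(1-q)+q(1-p)$, which is at most $1/2$ when $p$ and $q$ are. The factor of the new edge is the product of the two old factors, summed over all possible labels of the removed vertex. Hence the likelihood does not decrease.

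It therefore suffices to guess a reconstruction with at most $2|S|$ vertices. Its optimal probabilities are $d_e/k$, or $\min(d_e/k,1/2)$ under the second convention. Its likelihood is then a rational number of polynomial length, which can be compared with $L$ exactly. ■

## 3 Concluding Remarks and Further Directions

We have proved that AML is NP-complete by computing the optimal value of the instances $S_G$, without describing their optimal trees. The argument also covers the other usual ways of stating the problem.

1. *Tree conventions.* Lemma 3 needs only that every string of $S_G$ labels some vertex, so input strings may be allowed at internal vertices. The tree of Lemma 2 can be made binary by splitting vertices along new edges with $d_e=0$. Hence the theorem also holds for binary trees.

2. *Root priors.* Version I in [1] multiplies the likelihood by the prior probability of the root sequence. Given any fixed rational prior on the two states, name the states so that 0 is at least as likely as 1. The extra factor is then largest for the root label $\emptyset$, which Lemma 2 uses. The reduction works once $L$ is multiplied by this factor.

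3. *A threshold on the cost.* One may ask instead whether some reconstruction has cost at most a given positive rational $B$. For hardness, choose $B$ in $[(9m+3t)\eta,\ (9m+3t+3)\eta)$. This interval has length at least $3/k$, so such a $B$ can be computed in polynomial time. For membership in NP, write $B=r/s$, and let $X/Y$ be the best likelihood of the guessed reconstruction. The condition to check is $X^s2^{kr}\ge Y^s$. Products of a fixed number of powers, with positive integer bases and exponents given in binary, can be compared in polynomial time [7, Proposition 3.7(2)].

It is natural to ask whether ML admits an equally direct proof from exact Vertex Cover. Our count depends on each internal vertex having a single label, so it does not apply as it stands when the likelihood is summed over all ancestral sequences.
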